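# ESTIMATION OF A MULTIVARIATE MODE BY MINIMUM VOLUME SETS WITHOUT ENTROPY CONDITIONS

Claude

*Autonomous unpublished manuscript*

Let a sample of size $n$ be drawn from a bounded density on $E^k$ with a well-separated mode, and let $\theta_n$ be a point of a smallest member of a class $\mathscr S$ that holds $r(n)$ observations. Two kinds of classes are treated, with no bound on their complexity: translation and dilation invariant classes of sets that fill a fixed fraction of a ball, and affine invariant classes of sets that fill a fixed fraction of their convex hulls. The class of all convex bodies is of the second kind. When $r(n)/n\to0$, the estimate is consistent if $r(n)\to\infty$ and strongly consistent if $r(n)/\log\log n\to\infty$. These orders are sharp for every such class. At a peak of order $m$ (in Sager's sense for the first kind, in a two-sided sense for the second), a choice of $r(n)$ depending on $m$ gives the minimax rate $n^{-1/(2m+k)}$ in probability, in every dimension. With a suitable $r(n)$, the affine invariant classes also attain the minimax rates at peaks having different orders along unknown axes.

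*AMS subject classifications.* Primary 62G05; secondary 62G20, 60D05, 60F15.

*Key words and phrases.* Mode, minimum volume set, convex set, consistency, minimax rate.

**1. Introduction.** A small region that holds many observations is evidence that the density is high there. Venter [15] used this to estimate a univariate mode from the shortest interval holding $r$ of the $n$ observations. In Euclidean space $E^k$ the interval must be replaced by a set from some class $\mathscr S$. One might expect to pay for a rich class, since its smallest member will bend to follow accidents of the sample. We shall see that, for classes with enough symmetry, this costs nothing in the rate at which the set finds the mode.

The basic multivariate results are due to Sager [9]. His sets are formed from boundedly many polynomial inequalities of bounded degree, and each must fill a fixed fraction of a ball. He proved strong consistency when $r/n\to0$, $r/(n\log n)^{1/2}\to\infty$, and the distribution is differentiable at its mode. For a peak of order $m$ he obtained the almost sure rate $n^{-1/(2m+2k)}(\log n)^{1/2m}$. He suggested that smaller $r$ and better rates should be possible. An iterative method using convex sets is shown to be consistent in [10], with a rate when $k=1$.

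Later work sharpened the rates for simple shapes. Dasgupta and Kpotufe [4] and Jiang and Kpotufe [6] use balls centered at observations, with $r$ at least of order $\log n$, and come within logarithmic factors of the optimal rate. For $m=2$ that rate goes back to Tsybakov [14]. Arias-Castro, Qiao and Zheng [2] showed that $n^{-1/(2m+k)}$ is the minimax rate for compactly supported densities that fall off like $|x-\theta|^m$. They attained it with histograms, and gave a version that adapts to $m$.

For general classes, the theory of minimum volume sets (Polonik [8], Scott and Nowak [12]) rests on uniform convergence of the empirical measure, and its bounds worsen as the class grows. For convex sets this is a real obstacle. Any $r$ points in a cube have discrepancy at least of order $r^{-2/(k+1)}$ over convex subsets (Schmidt [11]). The minimax rate requires detecting differences of order $r^{-1/2}$, which is smaller once $k\ge4$.

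In this paper the restriction to polynomial regions is dropped, and no entropy condition replaces it. For affine invariant classes the restriction on thin sets is dropped too. Section 2 finds the sharp orders of $r$ for consistency, for bounded densities with a well-separated mode. Section 3 shows that, under Sager's steepness condition and with $r\asymp n^{2m/(2m+k)}$, every translation and dilation invariant class satisfying his restriction on thin sets gives
$$|\theta_n-\theta|=O_P(n^{-1/(2m+k)}).$$
Under a two-sided power condition the same is proved for ellipsoids, simplices and all convex bodies, together with optimal rates at anisotropic peaks. Section 4 discusses particular classes.

The proofs never approximate the count in a set by its expectation. They compare the largest count available in one region with the largest count available in another. By symmetry, the gain from fitting the sample is the same in both, so it need not be estimated. The tools are familiar in the study of thresholds in percolation and random graphs: the Margulis–Russo formula, sprinkling, the second moment method, and Talagrand's inequality [13].

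Thin sets are of practical interest when the coordinates are measured in unrelated units, or when the observations gather along a ridge, as cases of a disease may along a river. An affine invariant class lets the data choose both the axes and the scales.

**2. Consistency of $\theta_n$.** Let $X_1,X_2,\dots$ be independent, with distribution $F$ and density $f$, and suppose $M=\operatorname{ess\,sup}f<\infty$. Write $\lambda$ for Lebesgue measure and $B(x,\varepsilon)$ for a closed ball.

DEFINITION 2.1. The point $\theta$ is the *mode* if, for each $\varepsilon>0$, the essential supremum of $f$ outside $B(\theta,\varepsilon)$ is less than $M$.

DEFINITION 2.2. A nonempty class $\mathscr S$ of compact sets of positive volume is *admissible* if, for some $\beta<\infty$, it is of one of the following types.

(I) It is closed under translations and dilations, and $(\operatorname{diam}S)^k\le\beta\lambda(S)$ for all $S\in\mathscr S$.

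(II) $k\ge2$, it is closed under invertible affine maps, and $\lambda(\operatorname{conv}S)\le\beta\lambda(S)$ for all $S\in\mathscr S$.

For measurability alone, we also take $\mathscr S$ to be an analytic set in the Hausdorff metric. This holds for every class named in the paper.

DEFINITION 2.3. For $k+1\le r\le n$, let $V_{n,r}$ be the infimum of the volumes of members of $\mathscr S$ holding at least $r$ of $X_1,\dots,X_n$. Let $U_{n,r}$ be the union of all such members with volume less than $(1+1/r)V_{n,r}$. The estimate $\theta_n$ is any point of $U_{n,r(n)}$, and
$$\Delta_n=\sup\{|x-\theta|:x\in U_{n,r(n)}\}.$$

A set of positive volume contains a homothetic copy of any finite set, by the Lebesgue density theorem, so $V_{n,r}<\infty$. The sample is almost surely in general position, so $V_{n,r}>0$. Thus $U_{n,r}$ is nonempty, and it contains every exact minimizer.

A dilation of the data makes $M=1$, and we assume $f\le1$ in proving upper bounds. Through Proposition 2.1, the letters $c,C$ denote positive constants that depend only on $k$ and $\beta$ and may change from line to line.

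DEFINITION 2.4. For type I, let $\Gamma$ be the group of translations and put $d=1$. For type II, let $\Gamma$ be the group of affine maps of determinant one and put $d=k$. A *cell* is the image under $\Gamma$ of a closed cube with sides parallel to the axes.

Fix such a cube $K$, centered at $0$ and of volume $\kappa\ge1$, so large that each $S\in\mathscr S$ with $\lambda(S)\le1$ lies in $g(K/2)$ for some $g\in\Gamma$. For type II this is possible by John's ellipsoid theorem. A *$v$-cell* is a cell of volume $\kappa v$. Let $\mu_v$ be the measure on $v$-cells induced from Haar measure by $g\mapsto v^{1/k}g(K)$.

For a $v$-cell $Q$, let $f_+(Q)$ and $f_-(Q)$ be the supremum and infimum of $F(A)/\lambda(A)$ over measurable $A\subset Q$ with $\lambda(A)\ge v/2$.

LEMMA 2.1. *Put $J=2k+1$ and $\tau=24\cdot2^k\kappa$.*

(a) *If $S\in\mathscr S$ and $\lambda(S)\le v$, then $\mu_v\{Q:Q\supset S\}\ge c$.*

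(b) *If $0\le h\le1$, then*
$$\int\Big(\frac1v\int_Qh\Big)^J\,d\mu_v(Q)\le C\Big(\frac1v\int h\Big)^d.$$

(c) *Let $G$ be a convex body symmetric about $0$, and let $f\le1-b$ a.e. outside $\theta+G$, where $b>0$. Then $f_+(Q)\le1-b/2$ for every cell $Q\not\subset\theta+\tau G$.*

PROOF. In (a) and (b) a dilation makes $v=1$. Part (a) follows from left invariance, since $\{g:g(K)\supset K/2\}$ is a neighborhood of the identity.

For type I, (b) follows from $\int_Qh\le\kappa$ and Fubini's theorem. For type II the left side equals $\int\mu_1\{Q\supset H\}\prod_ih(x_i)\,dx_1\cdots dx_J$, where $H=\operatorname{conv}\{x_1,\dots,x_J\}$. Only $0<\lambda(H)\le\kappa$ contributes. On summing over dyadic ranges of $\lambda(H)$, it suffices to prove
$$\mu_1\{Q\supset H\}\le C\lambda(H)^{-k},\qquad \int_{\lambda(H)\le w}\prod_ih(x_i)\,dx\le C\Big(\int h\Big)^kw^{k+1}.$$

By John's theorem, $H$ contains a $\Gamma$-image of $\epsilon K$ with $\epsilon^k=c\lambda(H)$. Since $\Gamma$ is unimodular, the first quantity is at most the Haar measure of $\{g:g(\epsilon K)\subset K\}$. For such $g(x)=Ax+b$ we have $b\in K$, and the entries of $A$ are $O(1/\epsilon)$. Haar measure is the product of Lebesgue measure in $b$ and the measure giving a set of matrices the $k^2$-dimensional volume of the cone joining it to $0$. This yields the bound $C\epsilon^{-k^2}$, as required.

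For the second inequality, choose $k$ of the points spanning a simplex of largest $(k-1)$-volume $a$. Each of the other $k+1$ points lies within $kw/a$ of the hyperplane of this simplex. By maximality, its projection on that hyperplane has barycentric coordinates in $[-1,1]$. It is therefore confined to a set of volume $Cw$ determined by the $k$ chosen points. Integrating, and summing over the possible choices, proves (b).

For (c), take $\theta=0$, and let the $v$-cell $Q$ contain a point $z$ whose $G$-norm is $a>\tau$. Consider the sets $(1-s)(Q\cap G)+sz$, where $s$ runs through the multiples of $3/a$ in $[0,1/2]$. They are disjoint and lie in $Q$. There are at least $a/6$ of them, each of volume at least $2^{-k}\lambda(Q\cap G)$. Hence $\lambda(Q\cap G)\le v/4$, and at least half of any $A\subset Q$ with $\lambda(A)\ge v/2$ lies outside $G$. ∎

We now replace the sample by a Poisson process $\Pi$. For a $v$-cell $Q$ put
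$$Z_Q=\max\{\Pi(S):S\in\mathscr S,\ S\subset Q,\ v/2\le\lambda(S)\le v\}.$$
The choice of $K$ makes this family nonempty. Let $p(y)=P(Z_Q\ge r)$ when the intensity is the constant $y/v$. By the invariance of $\mathscr S$, the function $p$ depends on neither $Q$ nor $v$. It is continuous and nondecreasing.

The variable $Z_Q$ lies between Poisson variables of means $y/2$ and $\kappa y$. A Poisson variable with integer mean has that mean as a median. With Markov's inequality, this shows that there is a $y_*$ such that
$$p(y_*)=\tfrac12,\qquad \frac r{2\kappa}\le y_*\le2r;\qquad\text{also}\quad 0<p(y)\le\Big(\frac{e\kappa y}r\Big)^r\quad(y>0).\tag{2.1}$$

LEMMA 2.2. *Let $\Pi$ have intensity $nf$, and let $Q$ be a $v$-cell.*

(a) $p(nvf_-(Q))\le P(Z_Q\ge r)\le p(nvf_+(Q))$.

(b) *If $nvf_-(Q)\ge y>0$, then $P(Z_Q\ge r-j)\le(1+2r/y)^jP(Z_Q\ge r)$ for $j\ge0$.*

PROOF. Let $D$ be the random set of $x\in Q$ whose addition to $\Pi$ raises $Z_Q$. It contains any set attaining $Z_Q$, so $\lambda(D)\ge v/2$.

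Under the intensity $(1-s)\nu_0+s\nu_1$ on $Q$, termwise differentiation of the Poisson series gives the Margulis–Russo formula (see [7, Chapter 19])
$$\frac d{ds}P_s(Z_Q\ge r)=E_s\Big[1\{Z_Q=r-1\}\int_D(\nu_1-\nu_0)\Big].$$
The right side is nonnegative for $(\nu_0,\nu_1)=(nf,nf_+(Q))$ and for $(\nu_0,\nu_1)=(nf_-(Q),nf)$. This proves (a).

For (b) we use the Mecke equation $E\sum_{x\in\Pi}h(x,\Pi\setminus\{x\})=E\int h(x,\Pi)\,nf(x)\,dx$ [7, Chapter 4]. It shows that $E[nF(D);Z_Q=i]$ is the expected number, on the event $Z_Q=i+1$, of points whose removal lowers $Z_Q$. These points lie in every maximizing set, so there are at most $i+1$ of them. Since $nF(D)\ge y/2$, we get $P(Z_Q=i)\le(2r/y)P(Z_Q=i+1)$ for $i<r$. Iteration gives (b). ∎

The next lemma shows that $p$ responds to relative changes of order $r^{-1/2}$ in the intensity, whatever the class. In it and in Lemma 2.4 we assume $r\ge r_0=4J+k(k+1)$.

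LEMMA 2.3. (a) *For $0<y\le y_*$ and $0\le s\le1$,*
$$p(sy)\le Cs^Je^{-c(1-s)^2r}p(y).$$

(b) *For $0<t\le1$, we have $1-p((1+t)y_*)\le Ce^{-ct^2r}$.*

PROOF. We use Talagrand's inequality in the following form ([13]; [1, Theorem 7.7.1]). Let $Z$ be a function of independent coordinates that changes by at most one when one coordinate changes. Suppose that whenever $Z\ge b$, some $b$ coordinates force $Z\ge b$. Then
$$P(Z\le b-j)\,P(Z\ge b)\le e^{-j^2/4b}.$$

Take for $Z$ the maximum of $Z_Q$ over $N$ disjoint $v$-cells, under intensity $y/v$. The inequality applies, because the process on these cells is a total variation limit of processes made of finitely many independent coordinates, each empty or a single point.

Let $0\le y'\le y\le y'+2r$ and $j=\lfloor(y-y')/2\rfloor$. Realize the process by adding independent points to one of intensity $y'/v$. In each cell, a maximizing set for the smaller process receives at least $j$ new points with probability at least $1/2$. So $P(Z_Q\ge r+j)\ge p(y')/2$. With $b=r+j\le2r$ we obtain
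$$(1-p(y))^N\big[1-(1-p(y')/2)^N\big]\le e^{-j^2/8r}\le Ce^{-c(y-y')^2/r}.\tag{2.2}$$
Taking $N=1$, $y'=y_*$ and $y=(1+t)y_*$ gives (b).

For (a), put $y_0=r/(2\kappa)$ and suppose first that $sy\ge y_0$. Take $y'=sy$ and $N=\lfloor1/p(y)\rfloor$. The two factors on the left of (2.2) are at least $1/4$ and $p(sy)/(8p(y))$. Since $y\ge y_0$ and $s\ge1/(4\kappa)$, (a) follows.

Suppose next that $y\le y_0$. On $\{Z_Q\ge r\}$, the likelihood ratio of the intensities $sy/v$ and $y/v$ on $Q$ is
$$s^{\Pi(Q)}e^{(1-s)\kappa y}\le s^re^{(1-s)r/2}\le s^{r/2}\le s^Je^{-(1-s)r/4},$$
which again gives (a).

If $sy<y_0<y$, write $s=s_1s_2$ with $s_1=y_0/y$. Apply the two cases in turn and use $(1-s)^2\le2(1-s_1)^2+2(1-s_2)^2$. ∎

Next we show that a region of high density is likely to supply a small set holding $r$ points. For type II this requires many thin cells that cross one another.

LEMMA 2.4. *There is an $\eta=\eta(k,\beta)\in(0,1)$ with the following property. Let $T$ be a cell, let $3/4\le\ell\le1$ and $0<t\le1/40$, and suppose*
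$$\lambda(T\cap\{f<\ell\})\le\eta t\lambda(T),\qquad r\le\eta n\lambda(T).\tag{2.3}$$
*For $0<y\le y_*$ put*
$$v=\frac{(1+t)^2y}{\ell n},\qquad \phi(y)=\Big(\frac{\lambda(T)}v\Big)^dp(y).$$
*Then $2\kappa v\le\lambda(T)$. Under intensity $nf$, the probability $q(y)$ that no member of $\mathscr S$ of volume at most $v$ holds at least $r$ points satisfies*
$$q(y)\le1-p((1+t)y),\qquad q(y)\le Cr\,\phi(y)^{-1/(k+1)}.\tag{2.4}$$

PROOF. By (2.1) and (2.3), $v\le C\eta\lambda(T)$, which gives the first assertion for small $\eta$. Using a dilation and a member of $\Gamma$, choose coordinates in which $T=[-2,2]^k$. For $u\in[-1/k,1/k]^k$, put $Q_u=u+[-w,w]^k$ in type I, and
$$Q_u=\Big\{x:\ |x_i|\le1\ (i<k),\ \ \Big|x_k-u_k-\sum_{i<k}u_ix_i\Big|\le w\Big\}$$
in type II. Choose $w$ so that these are $v$-cells in the original coordinates. In both types $w^k$ is a constant multiple of $(v/\lambda(T))^d$. For small $\eta$ we have $w\le1$, and so $Q_u\subset T$.

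If $u$ is uniform and $x$ is uniform on $Q_u$, then the density of $x$ is at most $C$ times the uniform density on $T$. For small $\eta$, Markov's inequality and (2.3) therefore give
$$\lambda(Q_u\cap\{f<\ell\})\le tv/4$$
for at least half of the $u$, in measure. Call these $u$ good. They satisfy $f_-(Q_u)\ge\ell(1-t/2)\ge\ell/(1+t)$, and hence $nvf_-(Q_u)\ge(1+t)y$. Lemma 2.2(a) now gives the first bound in (2.4).

Choose a maximal set of good $u$ with mutual distances $|u-u'|_\infty\ge rw$. Its size $N$ is at least $c(rw)^{-k}$. For distinct members put $a=a_{uu'}=rw/|u-u'|_\infty\le1$. A packing bound and Hölder's inequality give
$$\sum_{u'\ne u}a^{k+1}\le C,\qquad \sum_{u'\ne u}a\le CN^{k/(k+1)}.\tag{2.5}$$

We claim that $\lambda(Q_u\cap Q_{u'})\le Cva/r$. In type I the cells are disjoint. In type II put $b=u-u'$. A common point satisfies $|b_k+\sum_{i<k}b_ix_i|\le2w$. Since $|b|_\infty>4w$, this is possible only if $|b_i|\ge|b|_\infty/(2k)$ for some $i<k$. Given the other coordinates among the first $k-1$, the coordinate $x_i$ then lies in an interval of length at most $8ka/r$. This proves the claim. In particular, the mean number of points in the intersection is at most $Cay/r$.

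Let $A_u=\{Z_{Q_u}\ge r\}$, $p_u=P(A_u)$, $p=p(y)$ and $L=4r/y$. Then $p_u\ge p$, and $L\le Cp^{-1/r}$ by (2.1). Lemma 2.2(b) gives
$$P(Z_{Q_u}\ge r-j)\le p_u\min(L^j,1/p).$$
If the intersection holds $j$ points and $A_u\cap A_{u'}$ occurs, then each cell reaches the count $r-j$ using only points outside the intersection. The processes on the intersection and on the two remainders are independent. The term $j=0$ contributes at most $p_up_{u'}$, so
$$\frac{P(A_u\cap A_{u'})}{p_up_{u'}}-1\le\sum_{j\ge1}\frac{(Cay/r)^j}{j!}L^j\min(L^j,1/p)\le C\Big(aL^k+\frac{a^{k+1}}p\Big).$$
The last step separates $j\le k$ from $j>k$.

Chebyshev's inequality for $\sum_u1_{A_u}/p_u$, together with (2.5), gives
$$q(y)\le\frac C{Np}+CN^{-1/(k+1)}p^{-k/r}.$$
Since $k/r\le1/(k+1)$ and $q(y)\le1$, it follows that $q(y)\le C(Np)^{-1/(k+1)}$. Finally, $Np\ge cr^{-k}\phi(y)$. ∎

We return to samples of fixed size. Both consistency and the rates will come from the next inequality.

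PROPOSITION 2.1. *Let $T,\ell,t$ be as in Lemma 2.4, with (2.3) satisfied. Let $t=t_0\le\dots\le t_I\le1/40$, let $R_0,\dots,R_I$ be compact sets, and put $R_{I+1}=E^k$. Suppose that for each $i\le I$,*
$$f_+(Q)\le\ell(1-10t_i)\quad\text{for all cells }Q\not\subset R_i\text{ with }\lambda(Q)\le\lambda(T).\tag{2.6}$$
*Then the probability that $U_{n',r}\not\subset R_0$ for some $n\le n'\le(1+t)n$ is at most*
$$Ce^{-crt^2}+C\min\Big\{r,\frac{n\lambda(T)}r\Big\}^{k+1}\sum_{i=0}^I\Big(\frac{F(R_{i+1})}{\lambda(T)}\Big)^de^{-crt_i^2}.$$

PROOF. Enlarging $C$, we may assume $rt^2\ge r_0$. Then $r\ge r_0$ and $1/r\le t$. Let $0<y\le y_*$, take $v$ as in Lemma 2.4, and put $\bar v=(1+t)v$ and $\bar n=\lfloor(1+t)n\rfloor$. The event in question implies one of the following:

(i) no member of $\mathscr S$ of volume at most $v$ holds at least $r$ of the first $n$ observations;

(ii) some member $S\not\subset R_0$ of volume at most $\bar v$ holds at least $r$ of the first $\bar n$ observations.

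Both events are monotone in the sample. By the median property of the Poisson law, their probabilities are at most twice those under the intensities $nf$ and $\bar nf$, respectively. Thus (i) has probability at most $2q(y)$.

For (ii), put $v_j=2^{-j}\bar v$. If $v_j/2\le\lambda(S)\le v_j$, then every $v_j$-cell $Q\supset S$ has $Z_Q\ge r$ and $Q\not\subset R_0$. Lemma 2.1(a), Markov's inequality and Lemma 2.2(a) bound the probability of (ii) by
$$C\sum_{j\ge0}\int_{Q\not\subset R_0}p(s_Qy)\,d\mu_{v_j}(Q),\qquad s_Q=\frac{\bar nv_jf_+(Q)}y.$$
Since $(1+t)^4\le1+5t\le3\ell/2$ and $f_+(Q)\le2F(Q)/v_j$,
$$s_Q\le2^{-j}(1+5t)f_+(Q)/\ell\le3\cdot2^{-j}F(Q)/v_j.$$

For $j=0$, sort the cells by the largest $i\le I$ with $Q\not\subset R_i$. A cell with index $i$ lies in $R_{i+1}$, and $s_Q\le1-5t_i$ by (2.6). Apply Lemma 2.3(a), and then Lemma 2.1(b) with $h=f1_{R_{i+1}}$. These cells contribute at most
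$$Cp(y)\big(F(R_{i+1})/v\big)^de^{-crt_i^2}.$$

For $j\ge1$ we have $s_Q\le3/4$. The same lemmas, with $h=f$, give a contribution of at most $Cp(y)2^{-j(J-d)}v^{-d}e^{-cr}$. The sum over $j\ge1$ is absorbed in the term $i=I$. Hence, for some $\gamma=\gamma(k,\beta)>0$, the probability of (ii) is at most
$$C\phi(y)\sum_{i=0}^I\Big(\frac{F(R_{i+1})}{\lambda(T)}\Big)^de^{-2\gamma rt_i^2}.\tag{2.7}$$

It remains to choose $y$. Put $H=r^{k+1}e^{\gamma rt^2}$. If $\phi(y_*)\le H$, take $y=y_*$. Then $q(y)\le Ce^{-crt^2}$ by the first bound in (2.4) and Lemma 2.3(b). Otherwise take $y<y_*$ with $\phi(y)=H$. This is possible because $\phi$ is continuous and tends to $0$ at $0$, by (2.1). The second bound in (2.4) then gives $q(y)\le Ce^{-crt^2}$.

In both cases $\phi(y)=\min\{H,\phi(y_*)\}$, and $\phi(y_*)\le C(n\lambda(T)/r)^{k+1}$. Substitution in (2.7) completes the proof. ∎

THEOREM 2.1. *Let $f$ be bounded with mode $\theta$, and let $\mathscr S$ be admissible. For each $\varepsilon>0$ there are $c,C>0$, depending only on $f,\varepsilon,k,\beta$, such that for $k+1\le r\le cn$,*
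$$P\big(U_{n',r}\not\subset B(\theta,\varepsilon)\text{ for some }n\le n'\le(1+c)n\big)\le Ce^{-cr}.\tag{2.8}$$
*Suppose $r(n)/n\to0$. Then $\Delta_n\to0$ in probability if $r(n)\to\infty$, and almost surely if $r(n)/\log\log n\to\infty$.*

PROOF. Choose $0<b\le1/2$ with $f\le1-b$ a.e. outside $B(\theta,\varepsilon/\tau)$. Put $\ell=1-b/4$, $t=b/40$, $I=0$ and $R_0=B(\theta,\varepsilon)$. Since $\ell(1-10t)\ge1-b/2$, Lemma 2.1(c) gives (2.6). The set $\{f\ge\ell\}$ has positive volume, so a small cube $T$ about one of its density points satisfies the first part of (2.3). Proposition 2.1 now gives (2.8), and with it convergence in probability.

Let $n_1=1$ and $n_{j+1}=\lfloor(1+c)n_j\rfloor+1$. Under the last hypothesis, for large $j$ every $n\in[n_j,n_{j+1})$ has $(2/c)\log j\le r(n)\le cn_j$. The sum of (2.8) over this range of $r$ is $O(j^{-2})$. The Borel–Cantelli lemma finishes the proof. ∎

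Neither order of growth can be lowered, for any admissible class. For $k=1$ and $r=2$, the failure of consistency is discussed by Bayramoglu [3]. For $k=2$ and $r=3$, the area of the smallest triangle was studied by Grimmett and Janson [5].

THEOREM 2.2. *Let $\mathscr S$ be admissible. If $r(n)\not\to\infty$, there is a continuous, compactly supported density with a mode for which $\Delta_n\not\to0$ in probability. If $r(n)=O(\log\log n)$, there is such a density for which, almost surely, $\Delta_n>1$ infinitely often.*

PROOF. Let $g$ be a continuous density supported in $A=B(0,1)$, with its only maximum at $0$. Fix $a$ with $|a|=3$, and put
$$f_s(x)=\tfrac12g(x)+\tfrac s2g(x-a)+\tfrac{1-s}2g(x-2a).$$
For $0<s<1$ the mode is $0$. Define the size of a set of $r$ observations as the infimum of the volumes of members of $\mathscr S$ containing it. Let $W$ and $W'$ be the least sizes found within $A$ and within $A+a$, with $\min\emptyset=\infty$. If $W'\le W$, some set of $r$ observations of least size is not contained in $A$, so $\Delta_n>1$.

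Under $f_1$, symmetry gives $P(W'\le W)\ge1/2$. A sample from $f_s$ results if each observation in $A+a$ is independently moved by $a$ with probability $1-s$. This leaves $W$ unchanged, and leaves a given best set in $A+a$ in place with probability $s^r$. Under $f_s$, therefore,
$$P(W'\le W)\ge s^r/2$$
for every sample size. This proves the first assertion.

For the second, let $n_j=2^{j^2}$. Choose $b$ with $r(n_j)\le b\log j$ for large $j$, and take $s=e^{-1/b}$. Compute $W,W'$ with $r=r(n_j)$ from the observations numbered $n_{j-1}+1,\dots,n_j$. The events $\{W'\le W\}$ are independent and have probabilities at least $1/(2j)$ for large $j$, so infinitely many occur.

Restoring the first $n_{j-1}$ observations cannot raise $W'$. It lowers $W$ only if a randomly chosen best set in $A$ uses one of them. By exchangeability this has probability at most $r(n_j)n_{j-1}/n_j$, which is summable. ∎

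The tolerance $1+1/r$ is not responsible for this failure. Size is positive and homogeneous of degree $k$, so its distribution has no atoms and finite ties $W=W'$ have probability zero. Almost surely on $\{W'\le W\}$, no exact minimizer lies in $A$.

**3. Rates of convergence of $\theta_n$.** A rate requires information on how quickly $f$ falls away from its mode. We allow this to depend on the direction.

DEFINITION 3.1. For linearly independent linear forms $\xi_1,\dots,\xi_k$ and exponents $m_1,\dots,m_k>0$, put
$$\psi(x)=\max_i|\xi_i(x-\theta)|^{m_i},\qquad G_t=\{\psi\le t\},\qquad \sigma=\sum_i1/m_i.$$
We consider two conditions.

(A) $\mathscr S$ is of type I, the $\xi_i$ are the coordinates, and all $m_i=m$. For some $D>1$ and $\rho>0$, and all small $\delta$,
$$\operatorname*{ess\,inf}_{|x-\theta|\le\delta}f(x)\ \ge\ (1+\rho\delta^m)\operatorname*{ess\,sup}_{|x-\theta|\ge D\delta}f(x).$$

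(B) $\mathscr S$ is of type II, and $c_1\psi\le M-f\le c_2\psi$ a.e. near $\theta$, for some $c_1,c_2>0$.

The inequality in (A) is the steepness condition of [9, Theorem 3.1], with null sets ignored. A nonsingular normal density satisfies the requirements on $f$ in both conditions, with exponents $2$. A planar density equal to $M-x_1^2-x_2^4$ near its mode fails the inequality in (A) for every $m$, but satisfies that in (B) with $\sigma=3/4$.

THEOREM 3.1. *Let $f$ be bounded with mode $\theta$, and let (A) or (B) hold. There are $c,C>0$, depending on $\mathscr S$ only through $\beta$, such that*
$$P(U_{n,r}\not\subset G_t)\le C\min\Big\{r,\frac{nt^\sigma}r\Big\}^{k+1}e^{-crt^2}\tag{3.1}$$
*whenever $k+1\le r\le n$ and $C(r/n)^{1/\sigma}\le t\le c$.*

PROOF. Again let $M=1$. The set $T=G_t$ is a cell whose volume is a constant multiple of $t^\sigma$. Put $\ell=\operatorname{ess\,inf}_Tf$. Under (A), $\ell$ is at least the essential supremum of $f$ outside a ball that shrinks to $\theta$ as $t\to0$. Under (B), $\ell\ge1-c_2t$. In either case $\ell\ge3/4$ for small $t$.

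We claim that there are constants $A_0$ and $\bar t\le1/40$ such that, for $t\le s\le\bar t$,
$$f_+(Q)\le\ell(1-10s)\quad\text{for all cells }Q\not\subset G_{A_0s}\text{ with }\lambda(Q)\le\lambda(T).\tag{3.2}$$

Under (A), such a $Q$ is a cube of side at most $2s^{1/m}$. Its distance from $\theta$ is at least $(A_0^{1/m}-2)s^{1/m}$, which we write as $D\delta$. For large $A_0$ we have $B(\theta,\delta)\supset T$ and $\rho\delta^m\ge20s$. If $\bar t$ is small, then a.e. on $Q$,
$$f\le\frac\ell{1+20s}\le\ell(1-10s).$$

Under (B), put $A_1=2(c_2+10)/c_1$ and $A_0=A_1\tau^{\max m_i}$. For small $\bar t$, condition (B) and Definition 2.1 give $f\le1-c_1A_1s$ a.e. outside $G_{A_1s}$. The dilation of $G_{A_1s}$ by $\tau$ about $\theta$ lies in $G_{A_0s}$. Lemma 2.1(c) therefore gives
$$f_+(Q)\le1-(c_2+10)s\le\ell(1-10s).$$
This proves (3.2).

Apply Proposition 2.1 with $t_i=2^it$ and $R_i=G_{A_0t_i}$, where $I$ is the last index with $t_I\le\bar t$. The lower bound on $t$ ensures (2.3). We have $F(R_{i+1})/\lambda(T)\le C2^{i\sigma}$ for all $i\le I$; for $i=I$ this uses $2^{I+1}t>\bar t$. If $rt^2\ge1$, the sum in the proposition is at most
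$$C\sum_{i\ge0}2^{i\sigma d}e^{-c4^irt^2}\le Ce^{-crt^2}.$$
If $rt^2<1$, the desired bound is trivial for large $C$. We have proved (3.1) with $G_{A_0t}$ in place of $G_t$. Replacing $t$ by $t/A_0$ changes only the constants. ∎

COROLLARY 3.1. *Under the hypotheses of Theorem 3.1, the following hold uniformly in the choice of $\theta_n\in U_{n,r(n)}$.*

(a) *If $r\to\infty$ and $r/n\to0$, then $\psi(\theta_n)=O_P\big((r/n)^{1/\sigma}+(r^{-1}\log r)^{1/2}\big)$.*

(b) *If $r\asymp n^{2/(2+\sigma)}$, then for each $i$,*
$$|\xi_i(\theta_n-\theta)|=O_P\big(n^{-1/(m_i(2+\sigma))}\big).$$

(c) *If $r\asymp n^{2/(2+\sigma)}(\log n)^{\sigma/(2+\sigma)}$, then $\psi(\theta_n)=O\big((n^{-1}\log n)^{1/(2+\sigma)}\big)$ almost surely.*

*When all $m_i=m$, parts (b) and (c) give $\Delta_n=O_P(n^{-1/(2m+k)})$ and $\Delta_n=O((n^{-1}\log n)^{1/(2m+k)})$ almost surely, respectively.*

PROOF. Let $z$ be a large constant. In (a), take $t$ to be $z$ times the stated rate; then (3.1) is at most $Cr^{k+1-cz^2}$. In (b), take $t=zn^{-1/(2+\sigma)}$; the bound is $Cz^{\sigma(k+1)}e^{-cz^2}$, which is small for large $z$. In (c), take $t=z(n^{-1}\log n)^{1/(2+\sigma)}$; the bound is $Cz^{\sigma(k+1)}n^{-cz^2}$, which is summable. ∎

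To state the sense in which (b) is optimal, fix the $\xi_i$ and $m_i$. Let $\mathscr F(c_1,c_2)$ consist of the densities satisfying
$$c_1\min(\psi,1)\le M-f\le c_2\psi$$
everywhere, for some $\theta$. On this class $M$ is bounded away from $0$ and $\infty$, and the constants in the proof of Theorem 3.1 are uniform. When the $\xi_i$ are the coordinates and the exponents are equal, its members also satisfy the inequality in (A), with common constants.

For equal exponents the next result is due to Arias-Castro, Qiao and Zheng [2, Theorem 2]. We adapt their two-point argument.

THEOREM 3.2. *There are $c_1,c_2,c>0$ such that, for all large $n$, every $i$ and every estimator $\hat\theta$,*
$$\sup_{f\in\mathscr F(c_1,c_2)}P_f\big(|\xi_i(\hat\theta-\theta)|\ge cn^{-1/(m_i(2+\sigma))}\big)\ge\tfrac14.$$

PROOF. Use the $\xi_i$ as coordinates, and put $\psi_0(x)=\max_i|x_i|^{m_i}$ and $A=2^{\max m_i}$. Then $\psi_0(x+x')\le A(\psi_0(x)+\psi_0(x'))$. For small $t$ let $a=(t^{1/m_1},\dots,t^{1/m_k})$, and define
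$$g_0(x)=(1-\psi_0(x))_+,\qquad g_1(x)=\max\{g_0(x),\,1+t-2A\psi_0(x-a)\}.$$
The inequality for $\psi_0$ gives
$$A^{-1}\min\{\psi_0(x-a),1\}\le1+t-g_1(x)\le2A\psi_0(x-a)$$
and
$$0\le g_1-g_0\le\big((2A+1)t-\psi_0\big)_+.$$

After normalization, $g_0$ and $g_1$ therefore belong to one class $\mathscr F(c_1,c_2)$ and have modes $0$ and $a$. Their squared Hellinger distance is $O(t^{2+\sigma})$. If $t$ is a small multiple of $n^{-1/(2+\sigma)}$, the laws of the two samples are within $1/2$ in total variation. Under one of them, $\hat\theta$ must miss the $i$th coordinate of the mode by at least $t^{1/m_i}/2$ with probability at least $1/4$. ∎

REMARKS. The best choice of $r$ depends on the single number $\sigma$. Neither the axes nor the separate exponents need be known. We have not tried to select $r$ from the data, as is done for the histogram scale in [2]. The logarithm in Corollary 3.1(c) is not claimed to be sharp. For type II classes, our rates use the two-sided condition (B), and we do not know whether the inequality in (A) would suffice.

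**4. Some particular classes $\mathscr S$.** The closures of the polynomial sets of [9] form a class of type I, and the hypotheses of [9, Theorem 2.1] imply that $f$ is bounded and satisfies Definition 2.1. Theorem 2.1 thus lowers the required order of $r(n)$ from $(n\log n)^{1/2}$ to $\log\log n$ and removes differentiability at the mode. In particular, every $r(n)\asymp n^\nu$ with $0<\nu<1$ gives strong consistency, as Sager expected. Under his steepness condition, Corollary 3.1 replaces the exponent $1/(2m+2k)$ by the optimal $1/(2m+k)$. The same conclusions hold if the degrees and the number of polynomials are unbounded, or if the sets are disconnected or have fractal boundaries, so long as the class is of type I.

The affine images of any one compact set of positive volume form a class of type II when $k\ge2$. Ellipsoids, simplices and parallelotopes are examples, with no limit on their elongation. For these classes $U_{n,r}$ is affine equivariant. At the peak $M-x_1^2-x_2^4$, in any orientation, a smallest ellipse holding about $n^{8/11}$ observations locates the mode to within $O_P(n^{-2/11})$ along the first axis and $O_P(n^{-1/11})$ along the second. By Theorem 3.2, both orders are minimax for peaks with these exponents.

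Finally, the class of all convex bodies is of type II with $\beta=1$. A minimum volume set is then the smallest convex hull of $r$ observations. This class has infinite Vapnik–Chervonenkis dimension for $k\ge2$, and its discrepancy is of larger order than $r^{-1/2}$ for $k\ge4$. Nevertheless, when $M-f\asymp|x-\theta|^m$ near the mode and $r\asymp n^{2m/(2m+k)}$, the whole hull lies within $O_P(n^{-1/(2m+k)})$ of $\theta$, in every dimension.
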